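# DUAL METHODS WITH PRIMAL-DUAL RATES AND POLYLOGARITHMIC STORAGE FOR SEPARABLE MONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone system of equilibrium problems in which separate agents are coupled through resource prices. The dual splitting method for this system stores only prices, but it needs strong monotonicity and is quadratically slower than primal-dual methods. We show that both drawbacks can be removed if the coupling is convex and Lipschitz continuous and regularized subproblems are solved exactly. Our methods keep no primal variables between rounds and store polylogarithmically many price vectors. Their number of rounds has the primal-dual order, which is optimal among linear span methods. No potential function is assumed. In particular, if a sum of $N$ maximal monotone mappings has a zero, then a residual of order $1/k$ can be reached in $O(k)$ passes over their resolvents, with storage polylogarithmic in $k$ and independent of $N$.

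2020 *Mathematics Subject Classification.* 90C33, 47H05, 49M27, 90C60.

*Key words and phrases.* Equilibrium problems, dual decomposition, splitting method, storage, complexity.

## 1. Introduction

Consider $N$ agents who share $m$ resources. The $i$th agent chooses a point $x_i$ in a closed convex set $X_i\subseteq R^{n_i}$, is described by an equilibrium bifunction $\Phi_i$, and consumes the amounts $H^i(x_i)\in R^m$. The supply at prices $y\in Y\subseteq R^m_+$ is $G(y)$. Put $n=\sum_i n_i$ and
$$X=\prod_{i=1}^N X_i,\qquad \Phi(x,x')=\sum_{i=1}^N\Phi_i(x_i,x_i'),\qquad H(x)=\sum_{i=1}^N H^i(x_i).$$
An equilibrium is a point $z^*=(x^*,y^*)\in X\times Y$ satisfying
$$\Phi(x^*,x)+\langle y^*,H(x)-H(x^*)\rangle\ge0\quad\forall x\in X,\tag{1}$$
$$\langle G(y^*)-H(x^*),y-y^*\rangle\ge0\quad\forall y\in Y.\tag{2}$$
This is the system studied by Konnov [1], written with a separable primal part; the case $N=1$ is allowed.

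Konnov set primal-dual methods aside, partly because of their storage, and applied the forward-backward splitting method [2, 3] to the prices alone. The saving is large when $n\gg m$, since the agents can be processed one at a time and then forgotten. However, $\Phi$ has to be strongly monotone, and convergence is slow. Let $\tau$ and $\sigma$ be the strong monotonicity moduli of $\Phi$ and $G$, let $L_H$ be the Lipschitz constant of $H$, and let $\kappa=L_H^2/(\tau\sigma)$. The dual splitting method needs an order of $\kappa\log(1/\varepsilon)$ iterations to reach relative error $\varepsilon$. For linear $H$, primal-dual methods need only an order of $\sqrt\kappa\log(1/\varepsilon)$; see [4, 5].

In convex optimization this gap is closed by acceleration and smoothing of the dual function, with a bounded number of price vectors [6, 7]. An equilibrium problem has no dual function in general. The accelerated schemes of [8, 9] speed up only the gradient part of a mapping, and evaluations of the dual mapping alone cannot improve on the order $\kappa$ in the worst case; cf. [10] and Section 6. One can imitate a primal-dual method by keeping the past prices and letting each agent recompute its iterates. Even with restarts, this takes an order of $\sqrt\kappa$ price vectors or more.

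The same conflict appears elsewhere. Ryu [11] (for $N=3$) and Malitsky and Tam [12] proved that a stationary splitting method which evaluates each of $N$ resolvents once per iteration must store at least $N-1$ vectors. Passty's method [13] avoids this storage, but uses vanishing stepsizes. The distributed method of [14] reaches the order $\sqrt\kappa$ for co-coercive problems by keeping a vector at each agent. In [15] primal storage is removed at little cost for box-simplex games, by using their bilinear structure. We know of no earlier method which attains the dimension-free primal-dual rates for general monotone problems without storing primal variables or a long price history.

Our goal is to construct such methods. They work in *rounds*. In each round a short list of price vectors is announced, each agent solves one regularized problem per vector, and only sums over the agents are reported. The agents remember nothing. Under the blanket assumptions of Section 2, and for solvable systems, we prove the following bounds in Section 5.

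| Moduli | Accuracy | Rounds | Stored vectors of $R^m$ |
|---|---|---|---|
| $\tau>0,\ \sigma>0$ | relative error $\varepsilon$ | $O(\sqrt\kappa\log(1/\varepsilon))$ | $O(\log^{15}\kappa)$ |
| $\tau>0,\ \sigma\ge0$ | primal error $O(1/k)$ | $O(k)$ | $O(\log^{15}k)$ |
| $\tau\ge0,\ \sigma\ge0$ | residual $O(1/k)$ | $O(k)$ | $O(\log^{16}k)$ |

The constants in the last two columns are absolute. Neither differentiability nor integrability is required. The numbers of rounds are optimal among linear span methods, even those with unlimited storage, and the number of subproblems solved by each agent is larger only by a polylogarithmic factor.

The constants and the exponents of the logarithms are large, so these results are theoretical in nature. In Section 3 we give a much simpler method which, for $\tau,\sigma>0$ and any fixed $\delta>0$, stores $O(\log\kappa)$ vectors and takes $O(\kappa^{1/2+\delta}\log(1/\varepsilon))$ rounds.

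Several of our tools are known. The underlying iteration is Rockafellar's proximal method of multipliers [16]. Repeated regularization is used in [17, 18], and recursive recomputation as a substitute for storage in [19]. Lemma 3.1 is a form of waveform relaxation [20], and Lemma 4.1 is in the spirit of Kobayashi's comparison of implicit schemes [21]. The new element is a way of compressing the price history during the iteration, on all time scales, without losing a constant factor on each scale.

## 2. Proximal Responses and Dual Methods

The following assumptions are used throughout.

**(A1)** *The sets $X_i\subseteq R^{n_i}$ and $Y\subseteq R^m_+$ are nonempty, closed and convex.*

**(A2)** *Each $\Phi_i:X_i\times X_i\to R$ is continuous, vanishes on the diagonal and is convex in its second argument.*

**(A3)** *Each $H^i$ has convex components, and $H$ is Lipschitz continuous with constant $L_H>0$.*

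**(A4)** *$G:Y\to R^m$ is continuous, and $\langle G(y)-G(y'),y-y'\rangle\ge\sigma\|y-y'\|^2$ on $Y$, where $\sigma\ge0$.*

**(A5)** *$\Phi(x,x')+\Phi(x',x)\le-\tau\|x-x'\|^2$ on $X$, where $\tau\ge0$.*

Recall that an equilibrium problem on a nonempty closed convex set has a unique solution if its bifunction is continuous, strongly monotone and convex in the second argument; see [22]. Hence, for $u\in R^n$, $y\in Y$ and $\lambda>0$, there is a unique $x\in X$ with
$$\Phi(x,x')+\langle y,H(x')-H(x)\rangle+\lambda^{-1}\langle x-u,x'-x\rangle\ge0\quad\forall x'\in X.\tag{3}$$
We call it the *proximal response* and denote it by $R_\lambda(u,y)$. Problem (3) splits into $N$ independent problems, one for each agent. If $\tau>0$, we may take $\lambda=\infty$ and obtain the plain response $R_\infty(y)$ used in [1]. Similarly, for $v\in R^m$, let $Q_\lambda(v)$ be the unique $y\in Y$ with
$$\langle G(y)+\lambda^{-1}(y-v),y'-y\rangle\ge0\quad\forall y'\in Y.$$
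As in [1], these auxiliary problems are supposed to be solved exactly. The dual splitting method is $y\mapsto Q_\lambda(y+\lambda H(R_\infty(y)))$.

For $z=(x,y)$ and $z'=(x',y')$ in $X\times Y$, put
$$\Psi(z,z')=\Phi(x,x')+\langle y,H(x')-H(x)\rangle+\langle G(y)-H(x),y'-y\rangle,$$
$$T(z)=\{w\mid \Psi(z,z')\ge\langle w,z'-z\rangle\ \ \forall z'\in X\times Y\}.$$
Let $T(z)=\emptyset$ outside $X\times Y$, and let $J_\lambda=(I+\lambda T)^{-1}$.

**Proposition 2.1.** *Suppose that* **(A1)**–**(A5)** *hold.*

*(i) $T$ is maximal monotone, and its zeros are the solutions of (1), (2). For $w\in T(z)$ and $w'\in T(z')$,*
$$\langle w-w',z-z'\rangle\ge\tau\|x-x'\|^2+\sigma\|y-y'\|^2.$$

*(ii) $(x,y)=J_\lambda(u,v)$ if and only if $x=R_\lambda(u,y)$ and $y=Q_\lambda(v+\lambda H(x))$.*

*(iii) $Q_\lambda$ is nonexpansive, and*
$$\|R_\lambda(u,y)-R_\lambda(u',y')\|\le\|u-u'\|+\lambda L_H\|y-y'\|.$$
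*If $\tau>0$, then $R_\infty$ is Lipschitz continuous with constant $L_H/\tau$.*

*(iv) If $x=R_\lambda(u,y)$, then $((u-x)/\lambda,g)\in T(x,y)$ for some $g\in R^m$.*

*Proof.* The terms containing $H$ cancel in $\Psi(z,z')+\Psi(z',z)$, which gives the inequality in (i). The relation $z\in J_\lambda c$ means that $z$ solves the equilibrium problem for $\Psi(z,z')+\lambda^{-1}\langle z-c,z'-z\rangle$. This problem has a unique solution for every $c$, so $T$ is maximal monotone.

The function $\Psi(z,\cdot)$ is the sum of a function of $x'$ and a function of $y'$, both vanishing at $z$. This gives the description of the zeros, assertion (ii), and assertion (iv) with $g=G(y)-H(x)$.

Adding the inequalities (3) for two responses $x$ and $x'$, we get
$$(\tau+\lambda^{-1})\|x-x'\|\le\lambda^{-1}\|u-u'\|+L_H\|y-y'\|.$$
The same argument applies to $Q_\lambda$, and (iii) follows. □

Define the *residual* $r(z)=\operatorname{dist}(0,T(z))$, and put $\rho_\lambda(c)=\|c-J_\lambda c\|/\lambda$. We use the following standard facts; see [23, Chapter 23]. Both $J_\lambda$ and $I-J_\lambda$ are nonexpansive. If $T$ is strongly monotone with modulus $\mu$, then $J_\lambda$ is a contraction with factor $(1+\lambda\mu)^{-1}$. For all $c$ and $z$,
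$$r(J_\lambda c)\le\rho_\lambda(c)\le r(z)+\|c-z\|/\lambda.\tag{4}$$
In particular, $J_\lambda$ does not increase the residual, and $\|c-J_\lambda c\|\le\|c-z^*\|$ for every zero $z^*$.

We now specify the class of methods. Fix $(x^0,y^0)\in X\times Y$, where $x_i^0$ is regarded as part of the data of agent $i$. A *record* is a finite list of *entries*. The $j$th entry consists of a price vector $y^j\in Y$, a parameter $\lambda_j$ and convex weights $\alpha_{jl}$, $0\le l<j$. The record determines the vectors
$$x^j=R_{\lambda_j}\Big(\sum_{l<j}\alpha_{jl}x^l,\ y^j\Big),$$
but does not contain them. Each agent can compute its own components of these vectors from the record and its data. A vector $u\in R^n$ is *recorded* if it is given as a convex combination of the $x^j$. A point $(u,v)$ is recorded if $u$ is recorded and $v\in Y$ is stored. An entry may be erased once nothing still in use refers to it.

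In one *round* the record is announced, and the quantities $H(x^j)$ and $\langle x^j,x^l\rangle$ are reported. All of them are sums over the agents. A *dual method* carries no primal vectors from one round to the next. Between rounds it calculates with scalars, forms linear combinations in $R^m$ and evaluates the mappings $Q_\lambda$. Its output is a recorded point.

A dual method has *storage* $S$ if it never keeps more than $S$ vectors of $R^m$, counting the entries, and $O(S^2)$ scalars. A round can then be executed in one pass over the agents. Each agent solves at most $S$ subproblems, and its workspace is released before the next agent is processed.

Two transformations of the system will be useful.

*Scaling.* Dividing $\Phi$, $H$ and $G$ by $L_H$, we obtain $L_H=1$. Next, use the variables $ax$ and $y/a$, and multiply $H$ and $G$ by $a$. This preserves $L_H$ and changes the moduli to $\tau/a^2$ and $\sigma a^2$. If $\tau,\sigma>0$, put
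$$\kappa=\max\{4,\ L_H^2/(\tau\sigma)\},\qquad \|(x,y)\|_{\tau,\sigma}^2=\tau\|x\|^2+\sigma\|y\|^2.$$
For $a^4=\tau/\sigma$, both moduli of the scaled system are at least $\kappa^{-1/2}$, and its Euclidean norm is proportional to $\|\cdot\|_{\tau,\sigma}$. A point $z$ has *relative error* $\varepsilon$ if $\|z-z^*\|_{\tau,\sigma}\le\varepsilon\|(x^0,y^0)-z^*\|_{\tau,\sigma}$.

*Regularization.* For a recorded point $c$ and $s>0$, put $T^{c,s}(z)=T(z)+(z-c)/s$. This mapping is strongly monotone with modulus $1/s$, and its zero is $J_sc$. Its resolvent with parameter $\lambda$ is
$$c'\mapsto J_{\lambda'}\Big(\frac{\lambda'}{\lambda}c'+\frac{\lambda'}{s}c\Big),\qquad \frac1{\lambda'}=\frac1\lambda+\frac1s.$$
Its mappings $R_\lambda$ and $Q_\lambda$ are obtained by the same substitution. Thus Proposition 2.1 carries over with the same $H$, and a dual method can be applied to $T^{c,s}$ as long as $c$ remains recorded.

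When $T$ is strongly monotone, a *halving* is a procedure which transforms any recorded point into a recorded point at most half as far from the zero of $T$.

**Lemma 2.1.** *Let $L_H=1$ and $\tau,\sigma\ge1/t$, where $t\ge2$. Suppose that a halving takes $K$ rounds, needs additional storage $S$, and leaves at most $S'\ge1$ new entries. Then, for $\varepsilon\in(0,1/2]$, the distance to $z^*$ can be reduced by the factor $\varepsilon$ in $O(K\log(1/\varepsilon))$ rounds with storage $S+O(S'\log t)$.*

*Proof.* After every $2\lceil\log_2(2t)\rceil$ halvings, replace the current point $(u,v)$ by $(R_\infty(v),v)$ and erase all the other entries. By Proposition 2.1(iii), this multiplies the distance to $z^*$ by at most $2t$. Hence $h$ halvings, with these restarts, reduce the distance at least by the factor $2^{-h/2}$. □

## 3. Nested Dual Method

In the lemmas and propositions of Sections 3 and 4, the system is scaled so that $L_H=1$. We begin with short proximal steps.

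**Lemma 3.1.** *Let $c$ be a recorded point, $p\ge1$ and $\eta\in(0,1]$. In $O(p+\log(1/\eta))$ rounds and with additional storage $O(p)$, one can find recorded points $z^1,\dots,z^p$ such that, with $z^0=c$,*
$$z^k=J_{1/2}\big(z^{k-1}+(0,d^k)\big),\qquad \sum_{k=1}^p\|d^k\|\le\eta\|c-J_{1/2}c\|.$$

*Proof.* Write $c=(u,v)$ and $D=\|c-J_{1/2}c\|$. Given $\mathbf y=(y^1,\dots,y^p)\in Y^p$, define
$$u^k=R_{1/2}(u^{k-1},y^k),\qquad \hat y^k=Q_{1/2}\big(\hat y^{k-1}+\tfrac12H(u^k)\big),$$
where $u^0=u$ and $\hat y^0=v$. One evaluation of $\mathbf y\mapsto\hat{\mathbf y}$ takes one round.

Use the norm $|\mathbf y|=\max_k4^{-k}\|y^k\|$. For two arguments, Proposition 2.1(iii) gives
$$\|\Delta u^k\|\le\tfrac12\sum_{j\le k}\|\Delta y^j\|\le\tfrac23\,4^k|\Delta\mathbf y|,\qquad
\|\Delta\hat y^k\|\le\tfrac12\sum_{j\le k}\|\Delta u^j\|\le\tfrac49\,4^k|\Delta\mathbf y|.$$
So the mapping is a contraction with factor $4/9$. Its fixed point consists of the price parts of the points $J_{1/2}^kc$. Since $\|J^k_{1/2}c-c\|\le kD$, this fixed point is within distance $D$ of $(v,\dots,v)$.

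Let $\mathbf y$ be the result of $h$ iterations from $(v,\dots,v)$. Then $|\mathbf y-\hat{\mathbf y}|\le2(4/9)^hD$. Let $\hat u^k$ be the primal vectors generated by $\hat{\mathbf y}$. By Proposition 2.1(ii), the points $z^k=(\hat u^k,\hat y^k)$ satisfy the required relation with $d^k=\frac12(H(u^k)-H(\hat u^k))$. Moreover, $\sum_k\|d^k\|\le4^p(4/9)^hD$, so $h=O(p+\log(1/\eta))$ suffices. □

A long proximal step can be computed from shorter ones. Once its price is known, the intermediate steps can be forgotten. Fix an integer $b\ge2$, and put $\eta=1/(8b)$ and $K=\lceil8b\ln(4b)\rceil$.

**Algorithm 1** (procedure of depth $j$). A system $T$ and a recorded point $c=(u,v)$ are given. Put $s=b^j/2$. If $j=0$, apply Lemma 3.1 with $p=1$. If $j\ge1$, apply the procedure of depth $j-1$ to $T^{c,s}$ consecutively $K+1$ times, starting from $c$. In either case let $y$ be the last price obtained. Erase the new entries and return $c^+=(R_s(u,y),y)$, which takes one entry.

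**Lemma 3.2.** *There exist $x$ and $c'$ with $(x,y)=J_sc'$ and $\|c'-c\|\le\eta\|c-J_sc\|$. Consequently,*
$$\|c^+-J_sc\|\le2\eta\|c-J_sc\|.\tag{5}$$

*Proof.* The first assertion implies (5), because both $\|R_s(u,y)-x\|$ and $\|(x,y)-J_sc\|$ are at most $\|c'-c\|$. For $j=0$ it follows from Lemma 3.1.

Let $j\ge1$, $\bar z=J_sc$ and $D=\|c-\bar z\|$. By (5) for depth $j-1$, each inner call multiplies the distance to $\bar z$ by at most
$$(1+1/b)^{-1}+2\eta\le1-1/(4b).$$
After $K$ calls this distance is at most $\eta D/(2b)$. Apply the first assertion to the last call. It gives a point $z=(x,y)$ and a point $c''$ such that
$$w=(b/s)(c''-z)\in T^{c,s}(z),\qquad \|c''-z\|\le\|c''-\bar z\|\le\eta D/b.$$
Thus $z=J_s(c+sw)$ and $\|sw\|\le\eta D$. □

**Theorem 3.1.** *Suppose that* **(A1)**–**(A5)** *hold with $\tau,\sigma>0$, and let $\delta>0$. There is a dual method with storage $O(\log\kappa)$ which reaches any relative error $\varepsilon\in(0,1/2]$ in $O(\kappa^{1/2+\delta}\log(1/\varepsilon))$ rounds. The constants depend only on $\delta$.*

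*Proof.* Scale the system and put $t=\sqrt\kappa$. Choose $b$ with $K+1\le b^{1+2\delta}$, and take the least $j$ with $b^j/2\ge3t$. By (5), Algorithm 1 multiplies the distance to $z^*$ by at most $1/4+2\eta\le1/2$. It takes $O((K+1)^j)=O(t^{1+2\delta})$ rounds, needs storage $O(jK)=O(\log t)$, and leaves one entry. It remains to apply Lemma 2.1. □

## 4. Compression of the Price History

Algorithm 1 loses the factor $(K+1)/b$ at each level, because every level is solved to a prescribed accuracy. To avoid this loss, we compress a sequence of steps without waiting for it to converge.

A *run* is a finite sequence of points $c^k=(u^k,v^k)$, $0\le k\le p$. Each of its moves is either a *step* $c^k=J_{\lambda_k}c^{k-1}$ of duration $\lambda_k$, or an arbitrary *jump*. Let $P\ne\emptyset$ be the set of indices of the steps. The *duration*, *mean price* and *length* of the run are
$$\Lambda=\sum_{k\in P}\lambda_k,\qquad \bar y=\frac1\Lambda\sum_{k\in P}\lambda_kv^k\in Y,\qquad V=\sum_{k=1}^p\|c^k-c^{k-1}\|.$$
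The next lemma shows that one response to the mean price can stand for the whole run. Its errors add in squares and do not depend on the duration.

**Lemma 4.1.** *Let $\xi\in R^n$, and suppose that no jump of the run increases the distance from the primal vector to $\xi$. Then $\xi^+=R_\Lambda(\xi,\bar y)$ satisfies*
$$\|u^p-\xi^+\|^2\le\|u^0-\xi\|^2+3V^2.$$

*Proof.* Put
$$h=\xi-\xi^+,\qquad \bar x=\frac1\Lambda\sum_{k\in P}\lambda_ku^k,\qquad W=\sum_{k\in P}(u^{k-1}-u^k).$$
By Proposition 2.1(iv), $(h/\Lambda,g)\in T(\xi^+,\bar y)$ for some $g$. Also, $(c^{k-1}-c^k)/\lambda_k\in T(c^k)$ for $k\in P$. Multiply the corresponding monotonicity inequalities by $\lambda_k$ and add them. The terms containing $g$ cancel by the definition of $\bar y$, and we obtain
$$\langle h,\bar x-\xi^+\rangle\le\sum_{k\in P}\langle u^{k-1}-u^k,u^k-\xi\rangle+\langle W,h\rangle+\sum_{k\in P}\langle v^{k-1}-v^k,v^k-\bar y\rangle.$$
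The last sum is at most $V^2$. Each term of the first sum is at most $\frac12(\|u^{k-1}-\xi\|^2-\|u^k-\xi\|^2)$, and for jumps this difference is nonnegative. Therefore
$$\|u^p-\xi\|^2\le\|u^0-\xi\|^2+2V^2+2\langle h,W-\bar x+\xi^+\rangle.$$
Since $\|u^p-\xi^+\|^2=\|u^p-\xi\|^2+2\langle h,u^p-\xi^+\rangle-\|h\|^2$, it follows that
$$\begin{aligned}\|u^p-\xi^+\|^2&\le\|u^0-\xi\|^2+2V^2+2\langle h,W+u^p-\bar x\rangle-\|h\|^2\\&\le\|u^0-\xi\|^2+2V^2+\|W+u^p-\bar x\|^2.\end{aligned}$$
For every $k$, the vector
$$W+u^p-u^k=\sum_{j\in P,\ j\le k}(u^{j-1}-u^j)+\sum_{j\notin P,\ j>k}(u^j-u^{j-1})$$
has norm at most $V$. By averaging, so has $W+u^p-\bar x$. □

Two difficulties arise when this lemma is used on many scales at once. First, a compression perturbs the current point, which may lengthen all subsequent steps and spoil later compressions. We damp this effect by occasional long proximal steps. Second, a compression on a fine scale may move the point away from its description on a coarser scale. We prevent this by projecting onto the convex hull of all the coarser descriptions.

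Fix an integer $q\ge4$, and put
$$B=200q^2,\qquad s_\ell=B^\ell/2.$$
Only levels $\ell\ge0$ with $B^\ell\le2^q$ will be used; in particular, $\ell+1\le q$. Each block of the following algorithm maintains a recorded vector called its *replay*, which is defined after the algorithm.

**Algorithm 2** (block of level $\ell$). A system $T$ and a recorded point $c=(u,v)$ are given.

*Step 1.* If $\ell=0$, apply Lemma 3.1 with $p=B$ and $\eta=B^{-2}$, and go to Step 4.

*Step 2.* Put $s=s_\ell$. Starting from $c$, apply $12q$ consecutive blocks of level $\ell-1$ to $T^{c,s}$, and let $y$ be the last price. Erase the entries left by these *auxiliary* blocks. Compute
$$y^+=Q_s\big(v+sH(R_s(u,y))\big),$$
and move from $c$ to $(R_s(u,y^+),y^+)$.

*Step 3.* From this point, apply $B$ consecutive blocks of level $\ell-1$ to $T$. They are the *children* of the present block.

*Step 4.* Replace the current primal vector by its projection onto the convex hull of the current replays of the present block and of its ancestors. Erase all entries made since the block began, except those belonging to these replays.

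Ancestors and descendants are understood with respect to Step 3 only. Thus an auxiliary block has no ancestors.

By Proposition 2.1(ii), the point reached in Step 2 is $J_s(c+(0,d))$, where
$$d=s\big[H(R_s(u,y))-H(R_s(u,y^+))\big].\tag{6}$$
We regard this move as a jump by $(0,d)$ followed by the *opening step*, of duration $s_\ell$. The moves of Step 1 are split in the same way. In this sense a block generates a run for $T$, which includes the runs of its children but not those of auxiliary blocks. Its jumps are either price jumps or projections. By induction, its duration is $(B+\ell)s_\ell$, which lies between $s_{\ell+1}$ and $2s_{\ell+1}$.

The *pieces* of a block of level $\ell$ are the runs of its descendants of level $\ell-6$, if $\ell\ge6$, together with the single steps which belong to none of these runs. There are at most $2B^6$ pieces. The *replay* $\xi$ of the block is initially $u$. Whenever a piece ends, it is updated by
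$$\xi\leftarrow R_\Lambda(\xi,\bar y),\tag{7}$$
where $\Lambda$ and $\bar y$ are the duration and mean price of the piece. The mean price is accumulated in one vector. The update (7) adds one entry and takes no round.

**Lemma 4.2.** *Algorithm 2 can be executed by a dual method. A block of level $\ell$ without ancestors takes $O(s_{\ell+1})$ rounds, needs additional storage $O(qB^7)$, and leaves at most $2B^6$ entries.*

*Proof.* The projection is determined by inner products of recorded vectors, so it takes one round. An entry of a replay refers only to the previous value of that replay, to the starting point of its block, and to the centers of the regularizations which define $T$. Hence nothing retained in Step 4 refers to an erased entry.

Let $K_\ell$ be the number of rounds of a block of level $\ell$. Then $K_0=O(B)$ and $K_\ell\le(B+12q)K_{\ell-1}+2$. Since $(1+12q/B)^q<2$, we get $K_\ell=O(B^{\ell+1})$.

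At any moment there is at most one unfinished block of each level, counting auxiliary blocks. Such a block holds its own replay, the replays of at most $B$ finished children or auxiliary blocks, and $O(B)$ further vectors. This gives the storage bound. A finished block without ancestors leaves only its replay. □

For a block $\mathcal B$ of level $\ell$ with starting point $c$, write $\rho(\mathcal B)=\rho_{s_\ell}(c)$.

**Lemma 4.3.** *Let $\mathcal B$ be any block of level $\ell$, and let $\rho=\rho(\mathcal B)$.*

*(i) The price jumps made in its own Step 1 or Step 2 have total length at most $B^{-2}s_\ell\rho$.*

*(ii) Every child $\mathcal C$ of $\mathcal B$ satisfies $\rho(\mathcal C)\le(1+3/q)\rho$.*

*(iii) All the jumps in the run of $\mathcal B$ have total length at most $s_\ell\rho/(qB)$.*

*(iv) If $T$ is strongly monotone with modulus $\mu$, then $\mathcal B$ multiplies the distance to the zero of $T$ by at most*
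$$\frac1{1+\mu s_{\ell+1}}+\frac1{qB}.$$

*Proof.* We use induction on $\ell$, for all systems simultaneously. The *exact run* has the same starting point and the same step durations as the run of $\mathcal B$, but no jumps. Since resolvents are nonexpansive, the distance between the two runs never exceeds the total length of the jumps made so far.

(i) For $\ell=0$ this is Lemma 3.1. Let $\ell\ge1$, $s=s_\ell$ and $J_sc=(\tilde x,\tilde y)$. The mapping $T^{c,s}$ has modulus $1/s_\ell$. By (iv) for level $\ell-1$, each auxiliary block multiplies the distance to $J_sc$ by at most $2/3$. Hence $\|y-\tilde y\|\le2^{-6q}s\rho$.

The mapping $y\mapsto y^+$ fixes $\tilde y$ and has Lipschitz constant $s^2$. Using (6) and $B\le B^\ell\le2^q$, we obtain
$$\|d\|\le s^2\|y-y^+\|\le s^2(1+s^2)2^{-6q}s\rho\le2^{-2q}s\rho\le B^{-2}s\rho.$$

(ii) By (4), every point of the exact run after the opening step has residual at most $\rho$. Let $E$ be the total length of the jumps preceding a child $\mathcal C$. Then (4) gives
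$$\rho(\mathcal C)\le\rho+E/s_{\ell-1}.$$
Suppose that (ii) holds for the earlier children, so that their values of $\rho(\cdot)$ are at most $2\rho$. By (i), and by (iii) for level $\ell-1$,
$$\frac{E}{s_{\ell-1}}\le\frac\rho B+B\cdot\frac{2\rho}{qB}\le\frac{3\rho}q.$$
This proves (ii) for each child in turn.

(iii) Applying (ii) repeatedly, we see that $\mathcal B$ and all its descendants $\mathcal D$ satisfy
$$\rho(\mathcal D)\le e^3\rho\le21\rho.\tag{8}$$

We first bound the lengths of the steps. Recall that $I-J_\lambda$ is nonexpansive. By (i), the opening step of a block $\mathcal D$ of level $j\ge1$ has length at most $2s_j\rho(\mathcal D)$. In a block $\mathcal D$ of level 0, the steps of the exact run have nonincreasing lengths. By (i) again, each of its actual steps has length at most $2s_0\rho(\mathcal D)$. Thus every step of duration $\lambda$ in the run of $\mathcal B$ has length at most $42\lambda\rho$. Using (iii) for lower levels, we conclude that the run of a descendant of level $j<\ell$ has length at most
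$$84s_{j+1}\rho+21s_j\rho/(qB)\le85s_{j+1}\rho.\tag{9}$$

Next we bound the projections. Let $\mathcal D$ be $\mathcal B$ or a descendant, let $j$ be its level, and let $\xi$ be its replay. Follow the squared distance from the current primal vector to $\xi$ during the run of $\mathcal D$. Initially it is zero, and it changes as follows.

- A price jump leaves it unchanged.
- A projection made by a descendant of $\mathcal D$ does not increase it, because the convex set in Step 4 contains $\xi$.
- A piece consisting of one step, followed by (7), does not increase it, because both vectors undergo the same nonexpansive mapping $R_\lambda(\cdot,y)$.
- During any other piece $\xi$ is constant, and the first two observations give the hypothesis of Lemma 4.1. Hence such a piece of length $V$, followed by (7), adds at most $3V^2$.

There are no pieces of the last kind if $j<6$, and there are $B^6$ of them otherwise. The projection made by $\mathcal D$ itself moves the primal vector by at most its distance to $\xi$. So this projection is trivial for $j<6$. For $j\ge6$, by (9), it has length at most
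$$\sqrt{3B^6}\cdot85s_{j-5}\rho\le148B^{-2}s_j\rho.$$

By (i) and (8), the price jumps made by $\mathcal D$ itself have total length at most $21B^{-2}s_j\rho$. There are $B^{\ell-j}$ blocks $\mathcal D$ of level $j$. Consequently, all the jumps have total length at most
$$\sum_{j=0}^{\ell}B^{\ell-j}\cdot169B^{-2}s_j\rho\le\frac{169q}{B^2}\,s_\ell\rho\le\frac{s_\ell\rho}{qB}.$$

(iv) Let $z^*$ be the zero of $T$. The exact run multiplies the distance to $z^*$ by at most $\prod_k(1+\mu\lambda_k)^{-1}\le(1+\mu s_{\ell+1})^{-1}$. Since $s_\ell\rho\le\|c-z^*\|$, the assertion follows from (iii). □

**Proposition 4.1.** *Let $T$ be strongly monotone with modulus $1/t$, where $t\ge2$. Then there is a halving which takes $O(t)$ rounds, needs additional storage $O(\log^{15}t)$, and leaves $O(\log^{14}t)$ entries.*

*Proof.* Put $q=\lceil\log_2t\rceil$. If $t$ is below a suitable absolute constant, we increase it to that constant. We may therefore suppose that $q\ge4$ and $s_1\le t$.

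Take the largest $\ell$ with $s_{\ell+1}\le t$. Then $B^\ell\le2^q$, and $\alpha=s_{\ell+1}/t$ lies in $(1/B,1]$. By Lemma 4.3(iv), a block of level $\ell$ multiplies the distance to the zero by at most
$$1-\alpha/2+\alpha/q\le1-\alpha/4.$$
Hence $\lceil3/\alpha\rceil\le3B$ consecutive blocks form a halving. The stated bounds follow from Lemma 4.2 and $B=200q^2$. □

## 5. Dual Methods with Primal-Dual Rates

We can now prove the main results. All constants implied in this section are absolute.

**Theorem 5.1.** *Suppose that* **(A1)**–**(A5)** *hold with $\tau,\sigma>0$. There is a dual method with storage $O(\log^{15}\kappa)$ which reaches any relative error $\varepsilon\in(0,1/2]$ in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds.*

*Proof.* Scale the system, and apply Proposition 4.1 and Lemma 2.1 with $t=\sqrt\kappa$. □

The next theorem has the monotonicity and solvability assumptions of [1, Theorem 3.1].

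**Theorem 5.2.** *Suppose that* **(A1)**–**(A5)** *hold with $\tau>0$, and let $z^*=(x^*,y^*)$ solve (1), (2). For every $k\ge2$ there is a dual method with storage $O(\log^{15}k)$ which finds, in $O(k)$ rounds, a recorded vector $x$ with*
$$\|x-x^*\|\le\frac{L_H\|y^0-y^*\|}{\tau k}.$$

*Proof.* Put $D=\|y^0-y^*\|$ and $\sigma_j=4^{-j}L_H^2/\tau$, and write $\|\cdot\|_j$ for $\|\cdot\|_{\tau,\sigma_j}$. Consider the system in which $G(y)$ is replaced by $G(y)+\sigma_j(y-y^0)$, and let $\bar z^j=(\bar x^j,\bar y^j)$ be its solution. By Proposition 2.1(i),
$$\tau\|\bar x^j-x^*\|^2\le\sigma_j\langle y^0-\bar y^j,\bar y^j-y^*\rangle\le\tfrac12\sigma_j\big(D^2-\|\bar y^j-y^*\|^2\big).$$
Hence $\|\bar z^j-z^*\|_j\le\sqrt{\sigma_j}\,D$.

We construct recorded vectors $u^j$ with
$$\sqrt\tau\,\|u^j-x^*\|\le2\sqrt{\sigma_j}\,D.\tag{10}$$
By Proposition 2.1(iii), we can take $u^0=R_\infty(y^0)$. If (10) holds for $j-1$, then
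$$\|(u^{j-1},y^0)-\bar z^j\|_j\le(\sqrt{17}+1)\sqrt{\sigma_j}\,D.$$
After scaling, Proposition 4.1 applies to the $j$th system with $t=2^j$. Three halvings bring the last distance to at most $\sqrt{\sigma_j}\,D$, so the primal part $u^j$ of the result satisfies (10).

Take $x=u^M$ with $M=\lceil\log_2(2k)\rceil$. Then (10) gives the required accuracy. The number of rounds is $\sum_{j\le M}O(2^j)=O(k)$, and the storage is $O(M^{15})+3M\cdot O(M^{14})$. □

Finally, strong monotonicity can be dropped altogether.

**Theorem 5.3.** *Suppose that* **(A1)**–**(A5)** *hold, and let $z^*$ solve (1), (2). For every $k\ge2$ there is a dual method with storage $O(\log^{16}k)$ which finds, in $O(k)$ rounds, a recorded point $z$ with*
$$r(z)\le\frac{L_H\|(x^0,y^0)-z^*\|}{k}.$$

*Proof.* We may suppose that $L_H=1$. Put $c^0=(x^0,y^0)$, $D=\|c^0-z^*\|$, $M=\lceil\log_2(16k)\rceil$ and $\lambda_j=2^{M-j}$. For $j=0,\dots,M$, obtain $c^{j+1}$ from $c^j$ by $j+1$ halvings for the system $T^{c^j,\lambda_j}$. With $\beta_j=\rho_{\lambda_j}(c^j)$, we have
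$$\|c^{j+1}-J_{\lambda_j}c^j\|\le2^{-j-1}\lambda_j\beta_j.$$
By (4), $\beta_0\le2^{-M}D$ and $\beta_{j+1}\le(1+2^{-j})\beta_j$. Hence $\beta_{M+1}\le e^2\,2^{-M}D\le D/(2k)$.

Note that $\lambda_{M+1}=1/2$. Apply Lemma 3.1 to $c^{M+1}$ with $p=\eta=1$. It gives a point $z$ and a vector
$$w=2\big(c^{M+1}+(0,d^1)-z\big)\in T(z),\qquad \|w\|\le2\beta_{M+1}\le D/k.\tag{11}$$
The number of rounds is $\sum_{j\le M}(j+1)\,O(2^{M-j})=O(k)$. There are $O(M^2)$ halvings, and each leaves $O(M^{14})$ entries, which gives the storage bound. □

## 6. Lower Bounds

We now show that these numbers of rounds cannot be improved, and that plain responses do not suffice to attain them. The examples are of the usual chain type; cf. [10, 24, 25].

A *linear span method* starts from $x^0=0$, $y^0=0$ and works in rounds. It forms its price vectors from zero and the reported vectors $H(x^j)$ by linear combinations and the mappings $Q_\lambda$. Its record may have any length, and its weights need not be convex. So it can reproduce all past primal iterates, as a primal-dual method does. When started from zero, the dual splitting method and the methods above belong to this class.

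**Proposition 6.1.** *Let $0<\mu\le1/2$ and $k\ge1$. For each of the following statements there is a system which satisfies* **(A1)**–**(A5)** *with $L_H=1$ and $\tau=\sigma=\mu$, and for which the statement holds.*

*(i) The output $(x,y)$ of any linear span method after $k$ rounds satisfies*
$$\min\{\|x-x^*\|,\|y-y^*\|\}\ge\tfrac14e^{-(2k+3)\mu}\|z^*\|.$$

*(ii) The output of any linear span method which uses only $R_\infty$ satisfies, after $k$ rounds,*
$$\|y-y^*\|\ge\tfrac14e^{-(2k+2)\mu^2}\|z^*\|.$$

*Proof.* In both cases $Y=R^m_+$ and $m$ is large.

(i) Define $\omega\in(0,1)$ by $\omega^{-1}-\omega=2\mu$; then $\omega\ge e^{-\mu}$. Take $m-1$ agents with $X_i=R$ and $\Phi_i(x_i,x_i')=\mu x_i(x_i'-x_i)$. Let $H_j(x)=(x_j-x_{j-1})/2$, where $x_0=x_m=0$. Put
$$G_1(y)=\mu y_1-\omega/2,\qquad G_j(y)=\mu y_j\quad(1<j<m),\qquad G_m(y)=y_m/(2\omega).$$
Substitution shows that $y_j^*=\omega^{2j}$ and $x_i^*=-\omega^{2i+1}$.

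Suppose that all prices vanish beyond the $j$th coordinate, where $j\ge1$. Then so do all responses, and the reported vectors vanish beyond coordinate $j+1$. The mappings $Q_\lambda$ preserve this property. Hence both $x$ and $y$ vanish beyond coordinate $k+1$. As $m\to\infty$, the norms of the corresponding tails of $y^*$ and $x^*$, divided by $\|y^*\|$, tend to $\omega^{2k+2}$ and $\omega^{2k+3}$. Since $\|z^*\|\le\sqrt2\|y^*\|$, assertion (i) follows.

(ii) Let $U$ be the shift with $Ue_j=e_{j+1}$ and $Ue_m=0$. Take $N=1$, $X=R^m$, $H(x)=x$, and
$$\Phi(x,x')=2\mu\langle(I-U)^{-1}x,x'-x\rangle,\qquad G(y)=\mu y-e_1.$$
Assumption **(A5)** follows from $2\langle p,(I-U)p\rangle\ge\|(I-U)p\|^2$. We have $R_\infty(y)=-(I-U)y/(2\mu)$, so $y$ again vanishes beyond coordinate $k+1$.

The solution is $y^*_j=2\mu(1+2\mu^2)^{-j}$, $x^*=\mu y^*-e_1$. As $m\to\infty$, we have $\|y^*\|^2\to(1+\mu^2)^{-1}$ and $\|x^*\|\le3/2$, so $\|z^*\|\le2\|y^*\|$ for large $m$. The relative norm of the tail of $y^*$ tends to $(1+2\mu^2)^{-k-1}$, which gives (ii). □

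Here $\kappa=\mu^{-2}$. Thus, for small $\varepsilon$, linear span methods need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds, and $\Omega(\kappa\log(1/\varepsilon))$ rounds if only plain responses are allowed. Next take $\mu=1/k$ in (i), and use $r(z)\ge\mu\|z-z^*\|$. It follows that the rates in Theorems 5.2 and 5.3 are also optimal in this class, up to absolute constants.

## 7. Application to Sums of Monotone Mappings

Let $A_1,\dots,A_N$ be maximal monotone set-valued mappings on $R^m$, whose resolvents are available for all parameters. Consider the inclusion
$$0\in A_1(y^*)+\dots+A_N(y^*).$$
It covers distributed saddle point problems and variational inequalities with nonsmooth terms and individual constraints.

**Theorem 7.1.** *Suppose that $a_i^*\in A_i(y^*)$ and $\sum_ia_i^*=0$. Let $y^0\in R^m$, $k\ge2$, and*
$$D^2=\|y^0-y^*\|^2+\frac1N\sum_i\|a_i^*\|^2.$$
*There is a method which makes $O(k)$ passes over the mappings, evaluates $O(\log^{16}k)$ resolvents of each mapping per pass, and holds $O(\log^{16}k)$ vectors of $R^m$ and $O(\log^{32}k)$ scalars, workspace included. It returns a point $y$, and in the last pass it generates, one at a time, pairs $(y_i,a_i)$ with $a_i\in A_i(y_i)$ and*
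$$\frac1N\sum_i\|y_i-y\|^2+\Big\|\frac1N\sum_ia_i\Big\|^2\le\frac{D^2}{k^2}.$$

*Proof.* Equip the primal space $(R^m)^N$ with the inner product $N^{-1}\sum_i\langle x_i,x_i'\rangle$. Put $Y=R^m$, $Q_\lambda=I$, $H(x)=-N^{-1}\sum_ix_i$, and
$$T(x,y)=\prod_{i=1}^N\big(A_i^{-1}(x_i)-y\big)\times\{-H(x)\}.$$
Then $L_H=1$. The mapping $T$ is the sum of a maximal monotone mapping and a skew linear one, so it is maximal monotone. It has the zero $(a^*,y^*)$. Define $x=R_\lambda(u,y)$ by
$$y_i=(I+\lambda^{-1}A_i)^{-1}(y+u_i/\lambda),\qquad x_i=u_i-\lambda(y_i-y).$$
Then $x_i\in A_i(y_i)$ and $x_i=(I+\lambda A_i^{-1})^{-1}(u_i+\lambda y)$. This gives assertions (ii)–(iv) of Proposition 2.1.

The proof of Theorem 5.3, including the lemmas on which it rests, uses only these assertions, the maximal monotonicity of $T$ and the Lipschitz continuity of $H$. Apply it with $x^0=0$. Let $y_i$ and $a_i=x_i$ be the vectors computed in the last response. The vector $w$ in (11) has primal components $y_i-y$ and dual component $N^{-1}\sum_ia_i$, which proves the estimate. The storage bound follows by processing the mappings one at a time. □

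This does not contradict the lower bound of $N-1$ vectors in [11, 12], since our method is not stationary and evaluates each resolvent several times per pass. It shows that polylogarithmically many such evaluations remove the dependence of the storage on $N$, while the rate $1/k$ is retained.

## 8. Application to Economic Equilibrium Problems

Consider a multiregional version of the Cassel-Wald model from [1, Section 6]. Region $i$ produces a vector $x_i\in R^{n_i}_+$ of commodities and sells it on its own market at prices $p^i(x_i)$. Production requires the amounts $M_ix_i$ of $m$ common factors, whose supply at factor prices $y\ge0$ is $G(y)$. The equilibrium conditions are (1), (2) with
$$\Phi_i(x_i,x_i')=\langle p^i(x_i),x_i-x_i'\rangle,\qquad H^i(x_i)=M_ix_i,\qquad Y=R^m_+.$$

Suppose that $G$ and all the mappings $-p^i$ are continuous and monotone, and that some $M_i$ is nonzero. Then **(A1)**–**(A5)** hold with $L_H^2=\|\sum_iM_iM_i^T\|$. Neither demand nor supply has to be integrable. The proximal response of region $i$ solves the complementarity problem
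$$0\le x_i\ \perp\ M_i^Ty-p^i(x_i)+\lambda^{-1}(x_i-u_i)\ge0.$$

If an equilibrium exists, Theorem 5.3 gives a price adjustment process with residual $O(1/k)$ after $k$ rounds. Its memory between rounds consists of polylogarithmically many factor price vectors and scalars, whatever the numbers of regions and commodities. If the mappings $-p^i$ are strongly monotone, Theorem 5.2 gives the same rate for the error in the outputs. If $G$ is strongly monotone too, Theorem 5.1 reduces the number of rounds from the order $\kappa\log(1/\varepsilon)$ of the dual splitting method to $O(\sqrt\kappa\log(1/\varepsilon))$.

We have proved no lower bound on the storage. Whether a bounded number of price vectors suffices for these rates, as it does in convex optimization, remains open.
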